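# Federated Vector Autoregression with Low-Rank Personalization: Quadratic Attenuation and the Limits of Diversity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately shared dynamics can be estimated when every client departs from them. The model has $N$ independent, well-conditioned Gaussian vector autoregressions of dimension $p$, with unknown client-specific covariances. Each transition matrix is an unrestricted shared matrix plus a departure of rank at most $r$. Diversity is measured by the largest frequency $\omega$ with which any direction is personalized, assumed to stay below $1/2$ by a fixed margin. Suppose that $\log N\le p$ and that the series length $T$ exceeds $p$ by a polylogarithmic factor. We give a one-round, polynomial-time estimator that does not know $\omega$ and has squared Frobenius error of order
$$\frac{p^2}{NT}+\omega^2\,\frac{rp}{T}+\frac{r^2}{T},$$
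up to logarithmic factors in the last two terms. This rate is minimax up to logarithmic factors when $r\ge\log(Np)$ and $\omega$ exceeds a constant multiple of $r/p+1/N$. In that range, diversity reduces the cost of personalization quadratically until $\omega$ reaches $\sqrt{r/p}$. Further diversity leaves a dimension-free cost $r^2/T$.

*Keywords*: Federated learning, high-dimensional time series, incidental parameters, low-rank adaptation, minimax rates.

## 1 Introduction

Stores in a chain or banks in a region record the same variables and follow similar, but not identical, dynamics. Let client $i=1,\ldots,N$ observe $T$ transitions of
$$y_{i,t}=(G+S_i)y_{i,t-1}+\varepsilon_{i,t}.$$
All $NT$ transitions carry information about the shared matrix $G$, but only $T$ carry information about the departure $S_i$. The unresolved part of each departure leaks into the estimate of $G$. This is an incidental parameter problem (Neyman and Scott, 1948).

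Fan, Zhang, Li and Wang (2026) showed that diversity among the departures limits the leak. They take $S_i$ sparse and let each entry be personalized by at most $m=\omega N$ clients. Under compatibility and sample-size conditions, their estimator of the shared components has squared error of order
$$\frac{D_G}{NT}+\omega\,\frac{D_P}{T},\tag{1}$$
where $D_G$ and $D_P$ are the shared and personalized complexities. This upper bound raises two questions. Is the linear factor $\omega$ a general law of personalization? And does additional diversity always improve accuracy?

We answer both negatively for *low-rank* departures. Such departures arise naturally in time series. If a client alters $r$ equations of a structural model $B_0y_t=B_1y_{t-1}+e_t$, its transition matrix changes by $B_{0,i}^{-1}(B_{1,i}-B_{0,i}G)$. This matrix has rank at most $r$ and is generally dense. Low-rank departures are also a standard way to personalize large models (Hu et al., 2022).

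We count how often each *direction* is personalized and leave $G$ unrestricted, so that $D_G=p^2$ and $D_P=rp$. Consider well-conditioned Gaussian clients with $T$ larger than $p$ by a polylogarithmic factor. Let $r\ge\log(Np)$, and let $\omega$ lie between a constant multiple of $r/p+1/N$ and a constant below $1/2$. Up to logarithmic factors, the minimax squared Frobenius error is then
$$\frac{D_G}{NT}+\Big(\omega^2+\frac rp\Big)\frac{D_P}{T}.\tag{2}$$
At $\omega=\sqrt{r/p}$, the personalization term in (2) is smaller than the one in (1) by a factor of order $\sqrt{p/r}$.

The paper makes three contributions.

1. **Quadratic attenuation.** We attain the upper bound in (2) for every rank, in polynomial time and with one upload per client (Theorem 1). The estimator needs no working frequency cap, and the client covariances need not be close to one another.

2. **The limits of diversity.** In the range above, all three terms are necessary up to logarithmic factors (Theorem 2). With the same qualification, pooled accuracy is attainable exactly when $m\lesssim\sqrt{Np/r}$ and $N\lesssim p^2/r^2$ (Corollary 1).

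3. **Recovery without diversity.** Under the sampling conditions alone, $G$ can be estimated at the rate $p^2/(NT)+r^2\log^2(Np)/T$ apart from a matrix of rank $O(r\log p)$ (Theorem 3). Diversity is needed only for that matrix.

### 1.1 Related work

**Sparse personalization.** Our starting point is Fan et al. (2026), from whom we take the federated model, the idea of a frequency cap, and the question of pooled accuracy. Their departures are sparse and their shared matrix is structured, so neither model contains the other. Entrywise frequency conditions also appear in Pal et al. (2024) and Huang et al. (2025). Duan and Wang (2023) allow a fraction of wholly unrelated tasks.

**Low-rank personalization.** Horwitz et al. (2024) recover base weights from fine-tuned models empirically. Block et al. (2024) prove that the base matrix is the unique minimizer of a population loss, given at least three tasks with generic symmetric departures. He et al. (2026) study departures with a common row space, where the base is not identified. These papers do not give finite-sample rates for the shared matrix. Our diversity measure is an averaged projector, as in the misalignment condition of Shi and Kontar (2024).

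**Techniques.** Our dimension-halving step adapts the robust mean estimator of Lai et al. (2016) to a setting in which every observation is contaminated. Predictable decorrelation of dependent data follows Deshpande et al. (2018). The initializer applies graduated nonconvexity (Blake and Zisserman, 1987) to the log-determinant surrogate for rank (Fazel et al., 2003). The lower bound uses moment matching and Hermite polynomials, as in Lepski et al. (1999) and Cai and Low (2011). Here the matching takes place among the spikes of a single client.

*Table 1. Guarantees for the shared parameter.*

| Study | Departures | Guarantee | Lower bound on the cost of personalization |
|---|---|---|---|
| Horwitz et al. (2024) | Low rank | Empirical recovery | No |
| Block et al. (2024) | Low rank | Population uniqueness | No |
| Fan et al. (2026) | Sparse | Upper bound (1) | No |
| This paper | Low rank | Upper bound (2), up to logarithms | Matches up to logarithms in the range above |

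### 1.2 Notation and outline

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. The singular values $s_1\ge s_2\ge\cdots$ are extended by zeros, and $\operatorname{SVD}_k$ denotes a best approximation of rank at most $k$. Ties are broken by a fixed measurable rule. The average over clients is $\operatorname{av}_i$, or a bar.

Throughout, $N,p\ge2$, $r\ge1$ and $\ell=\log(Np)$. Constants hidden in $\lesssim$ depend only on the parameters $\kappa$ and $\gamma$ defined below.

Section 2 gives the model, Section 3 the estimator, and Section 4 the results. Appendix A proves the main results, using the auxiliary results of Appendices B and C.

## 2 Model and Structural Identification

### 2.1 The low-rank personalization model

Client $i$ observes $y_{i,0},\ldots,y_{i,T}\in\mathbb R^p$, where
$$y_{i,t}=A_iy_{i,t-1}+\varepsilon_{i,t},\qquad A_i=G+S_i,\qquad\operatorname{rank}S_i\le r.\tag{3}$$

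**Assumption 1 (Sampling).** The clients are independent. Each process is stable and stationary, with independent $N(0,\Sigma_i)$ innovations. For a constant $\kappa\ge3$, the covariance $\Gamma_i=\operatorname{Var}(y_{i,t})$ satisfies $\Gamma_i\succeq\kappa^{-1}I$, and the stacked vector $(y_{i,0},\ldots,y_{i,T})$ has covariance at most $\kappa I$.

The last condition follows from a bounded spectral density (Basu and Michailidis, 2015). Since $\Gamma_i=A_i\Gamma_iA_i^\top+\Sigma_i$, the assumption gives $\Sigma_i\preceq\Gamma_i\preceq\kappa I$ and $\|A_i\|\le\kappa$.

### 2.2 Directional diversity and identification

Let $P_i$ and $Q_i$ be the orthogonal projectors onto the column and row spaces of $S_i$.

**Assumption 2 (Directional diversity).** For a constant $\gamma\in(0,1)$,
$$\Big\|\sum_iP_i\Big\|\vee\Big\|\sum_iQ_i\Big\|\le m,\qquad\omega:=\frac mN\le\frac{1-\gamma}2.$$

For diagonal departures, the left side is the support frequency of Fan et al. (2026). If every departure has rank exactly $r$, then $m\ge1\vee Nr/p$, by taking traces. Their majority rule for identification has an elementary counterpart.

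**Proposition 1 (Identification).** *At most one decomposition satisfies Assumption 2. Under Assumption 1, it has $\|G\|\le2\kappa$.*

*Proof.* Given a second decomposition, put $H=G'-G=S_i-S_i'$. Then $(I-P_i)H(I-Q_i')=0$, so $\|H\|_F^2\le\|P_iH\|_F^2+\|HQ_i'\|_F^2$. Averaging gives $\|H\|_F^2\le2\omega\|H\|_F^2$, hence $H=0$. The norm bound follows from $(I-\bar P)G=\operatorname{av}_i(I-P_i)A_i$. ∎

## 3 Federated Estimation

The server builds two estimates of $G$. One has small error in operator norm. The other has small Frobenius error outside a few directions. The final estimate fuses them.

### 3.1 Local summaries

Least squares is biased in an autoregression, and averaging over clients does not remove the bias. We use a nearly unbiased substitute.

Put $\varrho=1-1/(4\kappa^2)$ and $J=\lceil8\kappa^2\log(NT)\rceil$. Cut a block of $n$ consecutive transitions into $J$ consecutive epochs of lengths
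$$\nu_j=\Big\lfloor\frac n2\big\{(1-\varrho)\varrho^{j-1}+J^{-1}\big\}\Big\rfloor.$$
Let $\hat\Gamma_j$ and $\hat C_j$ be the averages of $y_{t-1}y_{t-1}^\top$ and $y_ty_{t-1}^\top$ over epoch $j$. The *summary* of the block is
$$Y=\frac1{2\kappa}\sum_{j=1}^J\hat C_jH_{j-1},\qquad H_0=I,\quad H_j=\Big(I-\frac{\hat\Gamma_j}{2\kappa}\Big)H_{j-1}.\tag{4}$$

The procedure has stages $h=0,\ldots,L$, where $L=2\lceil\log_2p\rceil$. Stage $h$ receives three blocks, indexed by $b=0,1,2$, each of length
$$n_0=\lfloor T/6\rfloor,\qquad n_h=\lfloor T(h^{-2}+L^{-1})/18\rfloor\quad(h\ge1).$$
The blocks are disjoint, are placed in time in the order of $(h,b)$, and have total length at most $T$. Client $i$ uploads its summaries $Y_i^{h,b}$.

The working dimension of stage $h$ is $k_0=p$ or $k_h=\lfloor p/2^{\lfloor(h-1)/2\rfloor}\rfloor$. Its noise levels are
$$\sigma_h^2=17\kappa^4/n_h,\qquad\delta_h=9\sigma_h\sqrt{k_h+5\ell}.$$
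We also set $\tau=4\delta_0/\gamma$.

### 3.2 Cross-fitted Schur correction

Section 3.4 supplies an initializer $G_0$ within $\tau$ of $G$. Define
$$R_i=Y_i^{0,0}-G_0,\qquad M_i=R_i^\top(R_iR_i^\top+64\tau^2I)^{-1},$$
$$\Phi(X)=\operatorname{av}_i\big\{Y_i^{0,2}-(Y_i^{0,1}-X)M_i(Y_i^{0,2}-X)\big\}.\tag{5}$$
Starting from $G_0$, apply $\Phi$ a total of $\lceil\log_2N\rceil$ times to obtain $\hat G_{\rm op}$. If an iterate is farther than $2\tau$ from $G_0$ in operator norm, stop and set $\hat G_{\rm op}=G_0$.

The three factors in (5) come from different blocks. As a result, the bias contributed by client $i$ is essentially $S_i-S_iM_iS_i$. This matrix stays within the true row and column spaces of $S_i$, whatever the covariances are.

### 3.3 Spectral peeling

Start with $\tilde G=0$ and $U=V=I_p$. The matrices $U$ and $V$ have orthonormal columns and describe the block $U^\top GV$ that is still to be estimated. For $h=1,2,\ldots$, as long as $k_h>r$, perform the following step. We describe it for odd $h$, when $U$ has $k=k_h$ columns and $V$ has at most $k$. For even $h$, transpose the problem, exchanging $U$ and $V$.

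1. Put $B=U^\top Y_1^{h,0}V$. Let $W_i$ project onto the $2r\wedge k$ leading left singular vectors of $U^\top Y_i^{h,0}V-B$.
2. For $b=1,2$, put $X_i^b=(I-W_i)(U^\top Y_i^{h,b}V-B)$. Let $\hat\Omega$ be the symmetric part of $\operatorname{av}_i(X_i^1-\bar X^1)(X_i^2)^\top$.
3. Let $O$ hold eigenvectors for the $\lfloor k/2\rfloor$ largest eigenvalues of $\hat\Omega$, and put $\Pi=I-OO^\top$. Add $U\Pi(B+\bar X^2)V^\top$ to $\tilde G$, and then replace $U$ by $UO$.

The step averages along the half of the directions in which clients disagree least. It defers the other half to a smaller problem, whose noise has smaller operator norm. There are at most $L$ steps.

### 3.4 Federated initialization

Let $\psi(Z)=Z(I+Z^\top Z)^{-1}$ and $\eta=\gamma/4$. Start with $X=0$ and $\lambda=2\kappa$. While $\lambda\ge\tau$, update first $X$ and then $\lambda$ by
$$X\leftarrow X+\eta\lambda\operatorname{av}_i\psi\big((Y_i^{0,0}-X)/\lambda\big),\qquad\lambda\leftarrow(1-\eta^2/2)\lambda.\tag{6}$$
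The final value of $X$ is $G_0$.

> **Algorithm 1.** *Input:* $\kappa,\gamma,r$.
> 1. Each client uploads its $3(L+1)$ summaries (4).
> 2. The server computes $G_0$ by (6) and $\hat G_{\rm op}$ by (5).
> 3. The server computes $\tilde G$ by spectral peeling.
>
> *Output:* with $r_+=10Lr$,
> $$\hat G=\tilde G-\operatorname{SVD}_{r_+}(\tilde G-\hat G_{\rm op}),\qquad\hat S_i=\operatorname{SVD}_r(R_i).$$

The algorithm does not use $m$. The server performs $O(N\gamma^{-2}\log(NpT))$ products, inversions and decompositions of matrices of order at most $p$.

## 4 Theoretical Analysis

### 4.1 Statistical accuracy

**Assumption 3 (Sample size).** We have $\log N\le p$ and $T\ge C_0(p+\log T)\log^2(NT)$, where $C_0$ is sufficiently large in terms of $\kappa$.

**Theorem 1 (Upper bounds).** *Under model (3) and Assumptions 1–3, with probability at least $1-1/(Np)$,*
$$\|\hat G-G\|_F^2\lesssim\frac{p^2}{NT}+\ell\,\omega^2\frac{rp}T+\ell^2\frac{r^2}T,\tag{7}$$
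$$\|\hat G_{\rm op}-G\|^2\lesssim\frac pT\Big(\frac1N+\omega^2\Big),\qquad\max_i\|\hat S_i-S_i\|_F^2\lesssim\frac{rp}T.\tag{8}$$

No lower bound on the singular values of the departures is assumed. They may be of constant size, or too small for any client to detect.

### 4.2 Minimax lower bounds and the diversity tradeoff

Let $\mathcal P$ be the class of systems (3) that satisfy Assumptions 1 and 2.

**Theorem 2 (Lower bounds).** *There are absolute constants $c,C_1>0$ with the following property. Suppose that*
$$m\ge C_1(1+Nr/p),\qquad p\ge C_1\log N,\qquad T\ge p,$$
*and put $\chi=\ell^{-7}(Np)^{-12/r}$. Every estimator $\check G$, even one with access to all raw data, satisfies*
$$\sup_{\mathcal P}\mathbb P\Big\{\|\check G-G\|_F^2\ge c\Big(\frac{p^2}{NT}+\chi\,\frac{\omega^2rp+r^2}T\Big)\Big\}\ge\frac13,$$
$$\sup_{\mathcal P}\mathbb P\Big\{\|\check G-G\|^2\ge c\,\frac pT\Big(\frac1N+\chi\omega^2\Big)\Big\}\ge\frac13.$$

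The condition on $m$ is, up to its constant, the one that allows every client a departure of rank $r$. When $r\ge\ell$, we have $\chi\ge e^{-12}\ell^{-7}$. The condition $p\ge C_1\log N$ is then automatic, because $C_1Nr/p\le m<N/2$.

Let $\mathfrak R$ be the infimum of those $t$ for which some estimator has $\sup_{\mathcal P}\mathbb P\{\|\check G-G\|_F^2>t\}\le1/4$. The two theorems immediately give the following.

**Corollary 1 (Minimax rate and pooled accuracy).** *Suppose Assumption 3 holds, $r\ge\ell$, and $m\ge C_1(1+Nr/p)$. Then*
$$\frac{p^2}{NT}+\ell^{-7}\,\frac{\omega^2rp+r^2}T\;\lesssim\;\mathfrak R\;\lesssim\;\frac{p^2}{NT}+\ell^2\,\frac{\omega^2rp+r^2}T.$$
*Put $\Theta=m^2r/(Np)+Nr^2/p^2$. The pooled rate $\mathfrak R\lesssim p^2/(NT)$ holds if $\Theta\lesssim\ell^{-2}$, and only if $\Theta\lesssim\ell^7$.*

**Remark 1 (Saturation of diversity).** Under the conditions of the corollary, and ignoring logarithms, the cost of personalization is $\omega^2rp/T$ for $\omega\ge\sqrt{r/p}$. It is $r^2/T$ for all smaller $\omega$. Departures with $\omega\asymp\sqrt{r/p}$ are therefore as harmless as evenly spread ones, which have $\omega\asymp r/p$.

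**Remark 2 (Overlap compatible with pooling).** Formula (1) would give pooled accuracy for $m\lesssim p/r$. In the largest federation that permits it, $N\asymp p^2/r^2$, the true limit is $m\asymp(p/r)^{3/2}$, again up to logarithms.

### 4.3 Recovery without diversity

**Theorem 3 (Recovery apart from a low-rank matrix).** *Under model (3) and Assumptions 1 and 3, with probability at least $1-1/(Np)$,*
$$\sum_{j>r_+}s_j(\tilde G-G)^2\lesssim\frac{p^2}{NT}+\ell^2\frac{r^2}T.$$

This theorem explains the exponent of $\omega$. A bias of size $\omega\sqrt{p/T}$ in each of $r/\omega$ directions would produce the linear term in (1). Theorem 3 confines such a bias to $O(r\log p)$ directions, at the price of the term $\ell^2r^2/T$.

### 4.4 Initialization

**Proposition 2 (Accuracy of the initializer).** *Suppose Assumption 2 holds, $\|G\|\le2\kappa$, and $\max_i\|Y_i^{0,0}-A_i\|\le\delta_0$. Then $\|G_0-G\|\le\tau$.*

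The proof is in Appendix C.

## 5 Conclusion and Discussion

Under the conditions of Corollary 1, the cost of low-rank personalization has two parts. One decreases quadratically with diversity. The other depends, apart from logarithms, only on the rank and the series length.

Three questions remain open. For bounded $r$, the factor $(Np)^{-12/r}$ leaves a polynomial gap between our bounds on the personalization terms. The logarithmic factors are not determined, and the related scalar problem of Kotekal and Gao (2024) suggests that some are real. Finally, our upper bounds do not cover series shorter than $p$.

## Statement on AI Use

This paper, including its proofs, was written by an AI system.

# Supplementary Material

## A Proofs of Main Results

### A.1 Setup

By Lemma B.1, at a cost of $1/(2Np)$ in probability, we may assume that the errors $E_i^{h,b}=Y_i^{h,b}-A_i$ satisfy (B.1).

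Let $F_i$ have at most $k_h$ rows and $F_i'$ at most $k_h$ columns. Suppose both are determined by the parameters and the blocks before $(h,b)$. By Lemma B.2 with $u=5\ell$, each single inequality
$$\|F_iE_i^{h,b}F_i'\|\le\delta_h\|F_i\|\|F_i'\|,\qquad\big\|\operatorname{av}_iF_iE_i^{h,b}F_i'\big\|\le\frac{\delta_h}{\sqrt N}\max_i\|F_i\|\|F_i'\|\tag{A.1}$$
fails with probability at most $2(Np)^{-5}$. Appendices A.2 and A.3 use at most $(3N+3)(L+1)\le14Np$ of these inequalities. Since $Np\ge4$, all of them hold with probability at least $1-1/(2Np)$. We work on this event.

Assumption 3 gives $\ell\le2p$ and hence $\tau^2\lesssim p/T$. For $h\ge1$, we have $\sigma_h^2\lesssim(h^2\wedge L)/T$.

### A.2 Proof of (8)

Write $E_i^b=E_i^{0,b}$. By (A.1), $\|E_i^b\|\le\delta_0\le\tau/4$. Proposition 2 then gives $R_i=S_i+Z_i$ with $\|Z_i\|\le2\tau$. Thus $\hat S_i-S_i$ has rank at most $2r$ and norm at most $4\tau$, which proves the second bound in (8).

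**Step 1: Clientwise bounds.** The singular value decomposition of $R_i$ gives
$$\|M_i\|\le\frac1{16\tau},\qquad\|R_iM_i\|\vee\|M_iR_i\|\le1,\qquad\|R_i-R_iM_iR_i\|\le4\tau.$$
Hence $\|S_iM_i\|\vee\|M_iS_i\|\le2$. Moreover,
$$S_i-S_iM_iS_i=(R_i-R_iM_iR_i)-Z_i+Z_iM_iR_i+R_iM_iZ_i-Z_iM_iZ_i$$
has norm at most $11\tau$.

**Step 2: Averaging under diversity.** For unit vectors $x,x'$, Assumption 2 and the Cauchy–Schwarz inequality bound $\operatorname{av}_i\|P_ix\|$ and $\operatorname{av}_i\|Q_ix'\|$ by $\sqrt\omega$. They also bound $\operatorname{av}_i\|P_ix\|\|Q_ix'\|$ by $\omega$. Since $S_i=P_iS_iQ_i$,
$$\|\operatorname{av}_iS_iM_i\|\vee\|\operatorname{av}_iM_iS_i\|\le2\sqrt\omega,\qquad\|\operatorname{av}_i(S_i-S_iM_iS_i)\|\le11\tau\omega.$$

**Step 3: Contraction.** Expanding (5) gives
$$\Phi(G+D)-G=\Delta+K_1D+DK_2-D\bar MD,$$
where $K_1=\operatorname{av}_i(S_i+E_i^1)M_i$, $K_2=\operatorname{av}_iM_i(S_i+E_i^2)$, and
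$$\Delta=\operatorname{av}_i(S_i-S_iM_iS_i)-\operatorname{av}_iE_i^1M_iS_i+\operatorname{av}_i\{I-(S_i+E_i^1)M_i\}E_i^2.$$
Put $a=\omega+N^{-1/2}$. Step 2 and (A.1) yield
$$\|K_1\|\vee\|K_2\|\le2\sqrt\omega+\tfrac1{64},\qquad\|\Delta\|\le11\tau\omega+6\delta_0N^{-1/2}\le11\tau a.$$

Suppose $a\le1/256$. Then $\|D\|\le\tau$ implies
$$\|\Phi(G+D)-G\|\le11\tau a+\|D\|/2\le\tau.$$
All iterates therefore stay within $\tau$ of $G$, and the stopping rule is never triggered. The final error is at most $\tau/N+22\tau a\le23\tau a$.

If $a>1/256$, the stopping rule guarantees $\|\hat G_{\rm op}-G\|\le3\tau\le768\tau a$. ∎

### A.3 Proof of Theorem 3

Fix an odd stage $h$. Even stages are the same after transposition. Write $k=k_h$, $\delta=\delta_h$ and $\tilde A_i=U^\top A_iV$. The matrices $U$ and $V$ depend only on earlier blocks, so $\|U^\top E_i^{h,b}V\|\le\delta$ for $b=0,1$.

**Step 1: The remaining departures are small and of low rank.** Since $\tilde A_i-\tilde A_1$ has rank at most $2r$, Weyl's inequality gives
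$$\|(I-W_i)(U^\top Y_i^{h,0}V-B)\|=s_{2r+1}(U^\top Y_i^{h,0}V-B)\le2\delta.$$
Put $C_i=(I-W_i)(\tilde A_i-B)$ and $H=\tilde A_1-B$. Then $\|C_i\|\le3\delta$ and $\|H\|\le\delta$. The matrix
$$D_i:=C_i-H=(I-W_i)(\tilde A_i-\tilde A_1)-W_iH$$
has rank at most $4r$ and norm at most $4\delta$.

With $\mathcal E_i^b=(I-W_i)U^\top E_i^{h,b}V$, we have $X_i^b=C_i+\mathcal E_i^b$. Therefore
$$B+\bar X^2-U^\top GV=U^\top S_1V+\bar D+\bar{\mathcal E}^2.\tag{A.2}$$

**Step 2: Clients disagree little on the range of $\Pi$.** Let $\Omega=\operatorname{av}_i(D_i-\bar D)(D_i-\bar D)^\top$, so that $\operatorname{tr}\Omega\le64r\delta^2$. Because $D_i-\bar D=C_i-\bar C$, the difference $\hat\Omega-\Omega$ is the symmetric part of
$$\operatorname{av}_i\mathcal E_i^1(C_i-\bar C)^\top+\operatorname{av}_i(X_i^1-\bar X^1)(\mathcal E_i^2)^\top.$$
In each average, the factor multiplying the noise is determined by earlier blocks. These factors have norms at most $6\delta$ and $8\delta$. Hence (A.1) gives $\|\hat\Omega-\Omega\|\le14\delta^2/\sqrt N$. By the choice of $\Pi$ and Weyl's inequality,
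$$\|\Pi\Omega\Pi\|\le s_{\lfloor k/2\rfloor+1}(\Omega)+2\|\hat\Omega-\Omega\|\le\frac{128r\delta^2}k+\frac{28\delta^2}{\sqrt N}.\tag{A.3}$$

**Step 3: Small disagreement forces a nearly low-rank mean.** Let $\tilde Q_i$ project onto the row space of $D_i$, and put $Q=\operatorname{av}_i\tilde Q_i$. Since $D_i\tilde Q_i=D_i$,
$$\bar D(I-Q)=\operatorname{av}_i(D_i-\bar D)\tilde Q_i.$$
For any $Z$ with $\|Z\|_F=1$, the Cauchy–Schwarz inequality gives
$$\langle Z,\Pi\bar D(I-Q)\rangle=\operatorname{av}_i\langle(D_i-\bar D)^\top\Pi Z,\tilde Q_i\rangle\le\|\Pi\Omega\Pi\|^{1/2}\sqrt{4r}.$$
Let $Q_+$ be the spectral projector of $Q$ for eigenvalues above $1/2$. Its rank is at most $8r$, because $\operatorname{tr}Q\le4r$. Also $I-Q_+\preceq4(I-Q)^2$. Using (A.3) and $2r/\sqrt N\le r^2/k+k/N$, we obtain
$$\|\Pi\bar D(I-Q_+)\|_F^2\le16r\|\Pi\Omega\Pi\|\lesssim\delta^2\Big(\frac{r^2}k+\frac kN\Big).$$

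By (A.1), $\|\bar{\mathcal E}^2\|_F^2\le k\delta^2/N$. In view of (A.2), the error made at stage $h$ is a matrix of rank at most $9r$ plus
$$Z_h=U\Pi\{\bar D(I-Q_+)+\bar{\mathcal E}^2\}V^\top,\qquad\|Z_h\|_F^2\lesssim\sigma_h^2\Big\{r^2\Big(1+\frac\ell{k_h}\Big)+\frac{pk_h}N\Big\}.$$

**Step 4: Summation.** The blocks estimated at the different stages, together with the final unestimated block, form an orthogonal decomposition of $\mathbb R^{p\times p}$. The final block has rank at most $r$. Hence $\tilde G-G-\sum_hZ_h$ has rank at most $(9L+1)r\le r_+$, and
$$\sum_{j>r_+}s_j(\tilde G-G)^2\le\sum_h\|Z_h\|_F^2\lesssim\frac{Lr^2}T\sum_h\Big(1+\frac\ell{k_h}\Big)+\frac p{NT}\sum_hh^2k_h.$$
Over the stages performed, $\sum_hk_h^{-1}\le2$ and $\sum_hh^2k_h\lesssim p$. Since $L\lesssim\ell$, the theorem follows. ∎

### A.4 Proof of (7)

Let $\zeta^2=\sum_{j>r_+}s_j(\tilde G-G)^2$ and $e=\|\hat G_{\rm op}-G\|$. Since $\hat G-\tilde G$ has rank at most $r_+$,
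$$\sum_{j>2r_+}s_j(\hat G-G)^2\le\zeta^2.$$
For every $j$, the definition of $\hat G$ gives
$$s_j(\hat G-G)\le s_j(\hat G-\hat G_{\rm op})+e=s_{r_++j}(\tilde G-\hat G_{\rm op})+e\le s_{r_++j}(\tilde G-G)+2e.$$
Using the last bound for $j\le2r_+\wedge p$, we obtain
$$\|\hat G-G\|_F^2\le3\zeta^2+8(2r_+\wedge p)e^2.$$
By (8), the last term is $\lesssim p^2/(NT)+\ell\omega^2rp/T$. Theorem 3 bounds $\zeta^2$ on the same event. This completes the proof of Theorem 1. ∎

### A.5 Proof of Theorem 2

We use a standard fact (Davidson and Szarek, 2001). For $a\ge b$, the singular values of an $a\times b$ standard Gaussian matrix all lie within $\sqrt b+t$ of $\sqrt a$, with probability at least $1-2e^{-t^2/2}$.

Put $d=\lfloor p/2\rfloor$. Since $C_1Nr/p\le m<N/2$, a large $C_1$ ensures $r\le d/64$.

**Step 1: Reduction to a location model.** Consider the $d\times d$ observations
$$Z_i=G+S_i+\Xi_i,\qquad i=1,\ldots,N,\tag{A.4}$$
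where the $\Xi_i$ are independent standard Gaussian matrices. Call the parameters *admissible* if $\operatorname{rank}S_i\le r$, Assumption 2 holds, and $\|G+S_i\|\le2\sqrt T$.

Put $\sigma=1/(4\sqrt T)$. Let $A_i$ have $\sigma(G+S_i)$ as its $(2,1)$ block of order $d$ and zeros elsewhere, and take $\Sigma_i=I$. Then $A_i^2=0$, $\|A_i\|\le1/2$, and $y_{i,t}=\varepsilon_{i,t}+A_i\varepsilon_{i,t-1}$. Thus $\Gamma_i\succeq I$ and the stacked covariance is at most $\frac94I$, so the system lies in $\mathcal P$.

Its trajectories can be simulated from (A.4). Draw the first $d$ coordinates at times $-1,\ldots,T-1$ as the columns of a standard Gaussian matrix $X_i$. With probability at least $1-2Ne^{-T/2}\ge0.99$, all clients have $\sigma\|X_i\|\le1$. On this event, generate the next $d$ coordinates at times $0,\ldots,T$ as
$$\sigma Z_iX_i+\Xi_i'(I-\sigma^2X_i^\top X_i)^{1/2},$$
with $\Xi_i'$ a new standard Gaussian matrix. Given $X_i$, this is $\sigma(G+S_i)X_i$ plus standard Gaussian noise, as required. All other observations are independent standard Gaussians.

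It therefore suffices to prove the bounds in (A.4), without the factor $1/T$ and with probability $0.4$. The pooled and personalization terms can be treated separately, since a maximum of two terms is at least half their sum.

**Step 2: The pooled terms.** Take $S_i=0$ and give $G$ independent $N(0,1/N)$ entries. The parameters are admissible with probability at least $0.99$. The posterior law of $G$ is a translate of the law of $\Xi_1/\sqrt{2N}$.

By Anderson's (1955) inequality, a centered Gaussian measure gives a norm ball the most mass when the ball is centered. With probability at least $0.99$, we have $\|\Xi_1\|_F^2\ge d^2/2$, and hence $\|\Xi_1\|^2\ge d/2$. This gives the lower bounds $d^2/(4N)$ and $d/(4N)$ for the two squared norms.

**Step 3: Two priors on the departures.** Let $K$ be the largest odd integer not exceeding $r\wedge\ell$, so that $K\ge(r\wedge\ell)/3$. With $C_*$ from Lemma B.3, put
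$$g=\lfloor r/K\rfloor,\qquad\alpha^2=\frac\omega{64K},\qquad\Lambda=\frac{\sqrt d\,(Np)^{-2/K}}{100C_*}.$$
Let $\theta,\theta'\in[-\Lambda,\Lambda]^K$ be given by that lemma. Draw independent vectors $v_{iaj}\sim N(\alpha e_a,I/d)$ for $i\le N$, $a\le g$ and $j\le K$, where $e_a$ is the $a$th coordinate vector. The first prior is
$$S_i=\sum_{a,j}\theta_jv_{iaj}v_{iaj}^\top,\qquad G_\theta=-\mathbb ES_i=-\Big(\sum_j\theta_j\Big)\Big(\alpha^2\sum_{a\le g}e_ae_a^\top+\frac gdI\Big).$$
The second prior uses $\theta'$ in place of $\theta$.

Under either prior, $Z_i$ is $\Xi_i$ plus $g$ independent centered groups of $K$ spikes. Change $\theta$ to $\theta'$ in one group of one client at a time. Adding an independent matrix cannot increase total variation. By Lemma B.3, the two laws of $(Z_1,\ldots,Z_N)$ are therefore within total variation
$$Ngd\,(C_*\Lambda/\sqrt d)^K\le0.01.$$

**Step 4: Admissibility.** Let $V_i$ be the $d\times gK$ matrix with columns $v_{iaj}$. Its mean has norm $\alpha\sqrt K=\sqrt\omega/8$, and $gK\le r\le d/64$. With probability at least $1-2Ne^{-d/128}-2e^{-d/2}\ge0.99$, all singular values of every $V_i$ lie in $[1/2,2]$, and
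$$\|[V_1,\ldots,V_N]\|\le\frac{\sqrt m}8+\sqrt{\frac{Nr}d}+2\le\frac{\sqrt m}2.$$
Here we used the hypotheses with $C_1$ large.

On this event, $P_i=Q_i\preceq4V_iV_i^\top$, so $\|\sum_iP_i\|\le m$. Also $\operatorname{rank}S_i\le r$, $\|S_i\|\le4\Lambda$, and $\|G_\theta\|\le K\Lambda(\alpha^2+g/d)\le\Lambda$. As $5\Lambda\le2\sqrt T$, the parameters are admissible. The same holds for $\theta'$.

**Step 5: Separation.** The sums of $\theta$ and $\theta'$ differ by $\beta=\Lambda/(12K^2)$. Hence
$$\|G_\theta-G_{\theta'}\|^2\ge\beta^2\alpha^4,\qquad\|G_\theta-G_{\theta'}\|_F^2\ge\beta^2\Big(\alpha^4g+\frac{g^2}d\Big).$$
We have $g\ge r/(2K)$, $K\le\ell$, and $(Np)^{-4/K}\ge e^{-12}(Np)^{-12/r}$. The right sides are therefore at least absolute constants times $\chi\omega^2p$ and $\chi(\omega^2rp+r^2)$.

By Step 3, any estimator misses by at least half the separation, under one of the priors, with probability at least $0.495$. Removing the inadmissible parameters costs at most $0.01$. ∎

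## B Auxiliary Stochastic Results

**Lemma B.1 (Local summaries).** *Under Assumptions 1 and 3, there are modified summaries that all equal the actual ones with probability at least $1-1/(2Np)$. Each is determined by the parameters and the data up to the end of its block. If $\mathcal F$ is generated by all data up to the start of block $(h,b)$, their errors satisfy*
$$\mathbb E\Big[\exp\sum_i\langle B_i,E_i^{h,b}\rangle\,\Big|\,\mathcal F\Big]\le2\exp\Big(\sigma_h^2\sum_i\|B_i\|_F^2\Big)\tag{B.1}$$
*for all $\mathcal F$-measurable matrices $B_i$.*

*Proof.* Fix a client and a block of length $n$. Since $\hat\Gamma_jH_{j-1}/(2\kappa)=H_{j-1}-H_j$, the sum in (4) telescopes:
$$Y-A=-AH_J+\sum_t\varepsilon_tz_t^\top,\qquad z_t=\frac{H_{j-1}^\top y_{t-1}}{2\kappa\nu_j}\quad(t\text{ in epoch }j).$$
The vector $z_t$ is determined by the data up to time $t-1$.

For a unit vector $x$, the sequence $(x^\top y_{t-1})_t$ is Gaussian with covariance at most $\kappa I$. The Hanson–Wright inequality and a $1/4$-net (Vershynin, 2018, Theorem 6.2.1 and Section 4.4) give
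$$\mathbb P\{\|\hat\Gamma_j-\Gamma\|>1/(2\kappa)\}\le2\cdot9^pe^{-c\nu_j/\kappa^4}.$$
Every epoch has $\nu_j\gtrsim T/\log^2(NT)$, and there are at most $NT$ epochs in all. By Assumption 3, with probability at least $1-1/(2Np)$, every epoch satisfies $(2\kappa)^{-1}I\preceq\hat\Gamma_j\preceq2\kappa I$.

On this event, $\|H_j\|\le\varrho^j$. Since $\nu_j\ge n(1-\varrho)\varrho^{j-1}/4$, we obtain
$$\|H_J\|\le(NT)^{-2},\qquad\Big\|\sum_tz_tz_t^\top\Big\|\le\sum_j\frac{\varrho^{2j-2}}{2\kappa\nu_j}\le\frac{32\kappa^3}n.\tag{B.2}$$

To define the modified summary, replace $H_J$ by zero if it violates the first bound. Replace $z_t$ by zero from the first time that including it would violate the second. The new $z_t$ remain predictable, and (B.2) now always holds.

Put $w=\sum_i\|B_i\|_F^2$. The martingale $\sum_t\sum_i\varepsilon_{i,t}^\top B_iz_{i,t}$ has conditionally Gaussian increments and total conditional variance at most $32\kappa^4w/n$. Its exponential therefore has conditional mean at most $\exp(16\kappa^4w/n)$. Finally, $\sum_i\|A_iH_{J,i}\|_F^2\le\kappa^2/n$, so the terms $-A_iH_{J,i}$ add at most
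$$\sqrt{\kappa^2w/n}\le\tfrac12+\kappa^2w/(2n)$$
to the exponent. This proves (B.1). ∎

**Lemma B.2 (Weighted sums).** *Suppose $(E_i)$ satisfies (B.1) with parameter $\sigma$. Let $F_i$ and $F_i'$ be $\mathcal F$-measurable, with at most $k$ rows and at most $k$ columns respectively. With probability at least $1-2e^{-u}$,*
$$\Big\|\sum_iF_iE_iF_i'\Big\|\le9\sigma\sqrt{(k+u)w},\qquad w=\sum_i\|F_i\|^2\|F_i'\|^2.$$

*Proof.* Call the sum $Z$ and condition on $\mathcal F$. For unit vectors $x,x'$, Chernoff's bound gives $\mathbb P\{x^\top Zx'>t\}\le2e^{-t^2/(4\sigma^2w)}$. The norm of $Z$ is at most twice the maximum of $x^\top Zx'$ over two $1/4$-nets, which contain at most $9^{2k}\le e^{5k}$ pairs. Take $t=2\sigma\sqrt{(5k+u)w}$. ∎

**Lemma B.3 (Indistinguishable spikes).** *There is an absolute constant $C_*\ge1$ with the following property. For odd $K\le d$ and $0<\Lambda\le\sqrt d$, there are $\theta,\theta'\in[-\Lambda,\Lambda]^K$ with $\sum_j(\theta_j'-\theta_j)=\Lambda/(12K^2)$ such that the following holds for every $\|\mu\|\le1$. Let $v_1,\ldots,v_K\sim N(\mu,I_d/d)$ and a standard Gaussian matrix $\Xi$ be independent, and put*
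$$Y_\theta=\Xi+\sum_j\theta_j(v_jv_j^\top-\mathbb Ev_jv_j^\top).$$
*Then the laws of $Y_\theta$ and $Y_{\theta'}$ are within total variation $d\,(C_*\Lambda/\sqrt d)^K$.*

*Proof.* Let $\theta$ and $\theta'$ be the endpoints of the path $\theta(x)$, $0\le x\le\beta$, in Lemma C.1. We differentiate the characteristic function along this path.

**Step 1: An expansion with exact remainder.** Let $t$ be a purely imaginary $d\times d$ matrix and $s=(t+t^\top)/2$. For $\vartheta\in\mathbb R$ and $v\sim N(\mu,I/d)$, write $[f]=\mathbb E\{f(v)e^{\vartheta v^\top sv}\}$ and $b=2\vartheta/d$. Gaussian integration by parts gives
$$[v^\top s^kv]=[\mu^\top s^kv]+d^{-1}\operatorname{tr}(s^k)[1]+b[v^\top s^{k+1}v],$$
$$[\mu^\top s^kv]=\mu^\top s^k\mu\,[1]+b[\mu^\top s^{k+1}v].$$
Put $q_k(t)=d^{-1}\operatorname{tr}s^k+k\mu^\top s^k\mu$. Adding $k$ times the second identity to the first yields
$$[(v+(k-1)\mu)^\top s^kv]=q_k(t)[1]+b\,[(v+k\mu)^\top s^{k+1}v].$$
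Iterating from $k=1$ gives
$$[v^\top sv]=\sum_{k=1}^Kb^{k-1}q_k(t)[1]+b^K[R(t,v)],\qquad R(t,v)=(v+K\mu)^\top s^{K+1}v.$$

Let $\Psi_\theta(t)=\mathbb Ee^{\langle t,Y_\theta\rangle}$. Since $q_1(t)=\langle t,\mathbb Evv^\top\rangle$, centering removes the term $k=1$. Thus
$$\frac{\partial\Psi_\theta}{\partial\theta_j}=\sum_{k=2}^K\Big(\frac{2\theta_j}d\Big)^{k-1}q_k(t)\Psi_\theta+\Big(\frac{2\theta_j}d\Big)^K\mathbb E\{R(t,v_j)e^{\langle t,Y_\theta\rangle}\}.$$
Multiply by $\dot\theta_j$ and sum over $j$. By Lemma C.1, every term containing $q_k$ cancels.

**Step 2: The remainder as a signed measure.** Expand $R(t,v)=\sum_{\mathbf n}c_{\mathbf n}(v)t^{\mathbf n}$ in the entries of $t$. Define $R^\#(\Xi,v)=\sum_{\mathbf n}c_{\mathbf n}(v)\mathrm{He}_{\mathbf n}(\Xi)$, where $\mathrm{He}_{\mathbf n}$ is the product of monic Hermite polynomials. Since $\mathbb E\{\mathrm{He}_{\mathbf n}(\Xi)e^{\langle t,\Xi\rangle}\}=t^{\mathbf n}\,\mathbb Ee^{\langle t,\Xi\rangle}$, Step 1 gives
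$$\Psi_{\theta'}(t)-\Psi_\theta(t)=\int_0^\beta\sum_j\dot\theta_j(x)\Big(\frac{2\theta_j(x)}d\Big)^K\mathbb E\{R^\#(\Xi,v_j)e^{\langle t,Y_{\theta(x)}\rangle}\}\,dx.$$
The right side is the Fourier transform of a signed measure whose total variation norm is at most
$$3K\beta\,(2\Lambda/d)^K\,\mathbb E|R^\#(\Xi,v_1)|.\tag{B.3}$$
By Fourier uniqueness, this measure is the difference of the two laws.

**Step 3: The size of the remainder.** Let $\zeta=(\Xi'+\mathrm i\,\Xi'')/\sqrt2$, with $\Xi'$ and $\Xi''$ new independent standard Gaussian matrices. The families $\mathrm{He}_{\mathbf n}(\Xi)$ and $\zeta^{\mathbf n}$ are both orthogonal, with squared norms $\mathbf n!$. Hence
$$\mathbb ER^\#(\Xi,v)^2=\mathbb E|R(\zeta,v)|^2\le\mathbb E\{(\|v\|+K)^2\|v\|^2\}\;\mathbb E\|\zeta\|^{2K+2}\le CK^2(Cd)^{K+1}.$$
The last step integrates the Gaussian tail bound of Appendix A.5 and uses $K\le d$.

Substituting this and $\beta=\Lambda/(12K^2)$ into (B.3) gives the bound $C'\Lambda\sqrt d\,(C'\Lambda/\sqrt d)^K$, with $C'$ absolute. Since $\Lambda\le\sqrt d$ and $K\ge1$, the lemma follows. ∎

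## C Auxiliary Deterministic Results

**Lemma C.1 (A path with constant power sums).** *Let $K$ be odd, $\Lambda>0$, and $\beta=\Lambda/(12K^2)$. There is a $C^1$ path $\theta:[0,\beta]\to[-\Lambda,\Lambda]^K$ such that*
$$|\dot\theta_j|\le3,\qquad\sum_j\dot\theta_j=1,\qquad\sum_j\dot\theta_j\theta_j^a=0\quad(1\le a\le K-1).$$

*Proof.* Write $K=2k+1$ and index the coordinates by $-k,\ldots,k$. For distinct nodes $z_j$, let
$$w_j(z)=\prod_{l\ne j}\frac{z_l}{z_l-z_j}.$$
Lagrange interpolation at zero gives $\sum_jw_j=1$ and $\sum_jw_jz_j^a=0$ for $1\le a<K$.

Put $\rho=1/(4K)$. On the box $|z_j-j|\le\rho$, we have $|z_l|\le(1+\rho)(|l|\vee1)$ and $|z_l-z_j|\ge(1-2\rho)|l-j|$. Therefore
$$|w_j(z)|\le\Big(\frac{1+\rho}{1-2\rho}\Big)^K\frac{(k!)^2}{(k+j)!\,(k-j)!}\le2e^{1/4}<3.$$
The solution of $\dot z=w(z)$ with $z_j(0)=j$ thus stays in the box until time $1/(12K)$. Set $\theta(x)=(\Lambda/K)\,z(Kx/\Lambda)$. ∎

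**Proof of Proposition 2.** We show that (6) preserves the inequality $\|X-G\|\le\lambda$, which holds initially.

Let $\mathcal D(M)=\begin{pmatrix}0&M\\M^\top&0\end{pmatrix}$. Its largest eigenvalue is $\|M\|$, and $\mathcal D(\psi(M))=\psi(\mathcal D(M))$. Put
$$H=\frac{\mathcal D(G-X)}\lambda,\qquad Z_i=\frac{\mathcal D(Y_i^{0,0}-X)}\lambda,\qquad E_i=\frac{\mathcal D(Y_i^{0,0}-A_i)}\lambda.$$
Then $\|H\|\le1$ and $\|E_i\|\le\delta_0/\tau=\eta$. Also put $\Pi_i=\operatorname{diag}(P_i,Q_i)$ and $W_i=(I+Z_i^2)^{-1/2}$.

Fix a unit vector $z$, and let $x=\{2(1-z^\top Hz)\}^{1/2}$, so that $\|(I-H)z\|\le x$. Since $(Z_i-H-E_i)(I-\Pi_i)=0$,
$$(I-Z_i)z=(I-H)z-E_i(I-\Pi_i)z-(Z_i-H)\Pi_iz.$$
The matrix $[W_iZ_i,\;W_i]$ has orthonormal rows, so $\|W_i(Z_i-H)\Pi_iz\|\le\sqrt2\,\|\Pi_iz\|$. Moreover,
$$1-2z^\top\psi(Z_i)z=\|W_i(I-Z_i)z\|^2.$$
Minkowski's inequality over clients, with $\operatorname{av}_i\|\Pi_iz\|^2\le\omega$ and $\sqrt{2\omega}\le1-2\eta$, now gives
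$$1-2\operatorname{av}_iz^\top\psi(Z_i)z\le(x+\eta+\sqrt{2\omega})^2\le(x+1-\eta)^2\le\frac{x^2}\eta+1-\eta.$$
The last step is convexity of the square. Since $z^\top Hz=1-x^2/2$, it follows that
$$z^\top\{H-\eta\operatorname{av}_i\psi(Z_i)\}z\le1-\eta^2/2.$$
Maximizing over $z$ shows that the new error is at most $(1-\eta^2/2)\lambda$. The iteration ends with $\lambda<\tau$, which proves the claim. ∎
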